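\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\dt}{\Delta t}
\newcommand{\dx}{\Delta x}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}

\title{JKO for Landau in the fluid regime: convergence of an inexact cell-averaged splitting scheme to Lipschitz Euler flows}
\author{Claude}
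\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The JKO method for the Landau operator was designed for stiff plasma simulations. We prove that it captures the compressible Euler limit. We work on the three-dimensional torus, without fields, for the potentials $-3\le\gamma\le0$, which include the Coulomb case. The scheme alternates free streaming, averaging over spatial cells, and an approximate JKO step in each cell. The velocity variable remains continuous. For any Lipschitz Euler solution with positive density and temperature, the relative entropy of the numerical solution with respect to the Euler Maxwellian is at most
\[
C\exp\Big(C\sqrt{\log(1/(\dt\dx))}\Big)\,\big(\HH_0+\varepsilon+\dt+\dx+\delta_{\rm tot}\big).
\]
Here $\HH_0$ is the initial relative entropy, $\varepsilon\le1$ is the Knudsen number, and $\delta_{\rm tot}$ is the sum of the optimization errors. There is no CFL condition, no velocity cutoff, and no assumed bound on the numerical density, temperature or higher moments. The initial datum needs only finite relative entropy. The power of $\dx$ is optimal for Lipschitz flows. The proof uses explicit competitors in the Landau metric to control the formation of very cold gas, and a Lyapunov functional that assigns a constant weight to the excess entropy of such gas.
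\end{abstract}

\section{Introduction}
In the hydrodynamic scaling, and in the absence of fields, the distribution function $f(t,x,v)$ of a collisional plasma obeys the Landau equation
\begin{equation}\label{landau}
\partial_tf+v\cdot\nabla_xf=\frac1\varepsilon\,\nabla_v\cdot\int_{\R^3}A(v-v_*)\big(f_*\nabla_vf-f\nabla_{v_*}f_*\big)\rd v_*,\qquad A(z)=|z|^{\gamma+2}\Pi(z).
\end{equation}
Here $x\in\TT^3=(\R/\mathbb Z)^3$, $v\in\R^3$, $f_*=f(t,x,v_*)$, and $\Pi(z)$ is the orthogonal projection onto $z^\perp$. We take $\gamma\in[-3,0]$. The endpoints correspond to Coulomb interactions and to Maxwell molecules. As the Knudsen number $\varepsilon$ tends to zero, $f$ is expected to approach a local Maxwellian
\[
M_{\rho,u,\theta}(v)=\rho\,(2\pi\theta)^{-3/2}e^{-|v-u|^2/(2\theta)}
\]
whose parameters solve the compressible Euler system
\begin{equation}\label{euler}
\partial_t\rho+\nabla\cdot(\rho u)=0,\qquad \partial_tu+u\cdot\nabla u+\frac{\nabla(\rho\theta)}{\rho}=0,\qquad \partial_t\theta+u\cdot\nabla\theta+\frac23\,\theta\,\nabla\cdot u=0 .
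\end{equation}

This limit is well understood for regular solutions close to local equilibrium; see \cite{Nishida,Caflisch} for the Boltzmann equation and \cite{DYY} for the Landau equation. When only energy and entropy are controlled, the natural tool is the relative entropy method \cite{Dafermos,DiPerna,Yau}. It meets a long-standing obstacle: the energy flux is cubic in $v$, whereas relative entropy controls only quadratic moments. For this reason the kinetic energy is modified at large velocities in \cite{OVY}, and additional bounds on the solution are assumed in the recent BGK result \cite{Alves}. We refer to \cite{SaintRaymond} for a general account.

A numerical method that captures \eqref{euler} without resolving $\varepsilon$ is called asymptotic-preserving \cite{Jin}. Such methods were constructed for the Boltzmann and Landau operators in \cite{FilbetJin,JinYan}. Rigorous uniform estimates concern mostly linear problems, as in \cite{HuShu}. Even for finite volume discretizations of \eqref{euler} itself, entropy-based convergence proofs commonly assume bounds on the numerical density and temperature \cite{FLM,LSY}.

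Huang and Wang \cite{HW} proposed to treat collisions by the JKO scheme in the Landau metric of Carrillo, Delgadino, Desvillettes and Wu \cite{CDDW}, with the minimizer approximated by a trained flow map. Their aim was to couple this step with a particle-in-cell method in stiff simulations, and they developed and tested a splitting method of this kind in \cite{HW2}. The JKO step is conservative and dissipates entropy for every step size, but these properties do not by themselves give convergence to the correct fluid solution. Moreover, the minimization is never exact, and the propagation of its error is left open in \cite[Section 4.2]{HW}.

In this paper we address both questions in the fluid regime, for the splitting scheme with cell averaging in $x$ and continuous $v$. Let $\bar M$ be the Maxwellian of a Lipschitz solution of \eqref{euler} with positive density and temperature. Theorem~\ref{thm:main} states that, for $\varepsilon,\dt,\dx\in(0,1]$,
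\begin{equation}\label{intro}
\HH(f^n|\bar M(t_n))\le Ce^{C\sqrt{\log(1/(\dt\dx))}}\Big(\HH(f_{\rm in}|\bar M(0))+\varepsilon+\dt+\dx+\sum_{m\le n}\delta^m\Big).
\end{equation}
Here $\HH$ is the relative entropy and $\delta^m$ is the optimization error at step $m$, averaged over the cells. The prefactor is $(\dt\dx)^{-o(1)}$. The scheme therefore converges whenever the sum in parentheses is bounded by some positive power of $\dt\dx$. This covers meshes much coarser than the mean free path as well as meshes much finer than it. We know of no published estimate of this kind for a scheme with the nonlinear Landau operator and data having only finite energy and entropy.

We now describe the main idea. Following the relative energy method of Feireisl and Novotn\'y \cite{FN}, we multiply the relative entropy by the reference temperature $\theta(t,x)$. The kinetic energy then has a constant coefficient, and the cubic flux disappears. In exchange we must control the entropy flux $vf\log f$, which is large for beams that are both fast and cold. For the Euler system such states are excluded by the minimum entropy principle \cite{Tadmor}, as in the weak--strong uniqueness theorem of B\v rezina and Feireisl \cite{BF}. Kinetic schemes can satisfy this principle if their equilibria are specially chosen \cite{KP}. With Maxwellian equilibria, however, free streaming can separate the center of a velocity distribution from its tail and thereby cool part of the gas.

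We show that on a mesh this cooling mechanism stops at a polynomially small temperature. If the particles in a cell have almost the same velocity, the transport step cannot separate them. If their velocities are spread out, any very high peak of $f$ can be flattened at negligible cost in the Landau metric. An approximate minimizer can then store in such peaks only an amount of entropy comparable to its optimization error. As a result, the excess entropy
\[
\Psi(f)=\Big(\int_{\R^3} f(\log f-L)\rd v\Big)_+,\qquad L\simeq\log\frac1{\dt\dx},
\]
summed over the cells, is almost nonincreasing. Our Lyapunov functional is the sum over the cells of
\[
\theta H(f|M)+(\sup\theta-\theta)\,\Psi(f).
\]
It gives the excess entropy a constant weight, so that its flux drops out too. What remains grows at a rate of order $\sqrt L$, which explains the prefactor in \eqref{intro}.

Section~\ref{sec:scheme} defines the scheme and states the results. Section~\ref{sec:peaks} studies the concentration of approximate minimizers. Section~\ref{sec:conv} proves the error estimate and its optimality in $\dx$, and Section~\ref{sec:end} discusses its limitations. Two auxiliary lemmas are proved in the appendix.

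\section{Variational formulation and the splitting scheme}\label{sec:scheme}
Throughout, $z=v-v_*$, $\jb v=(1+|v|^2)^{1/2}$, $a_\pm=\max(\pm a,0)$ and $\log_\pm f=(\log f)_\pm$. Integrals without a domain are over the velocity variables. Let $\X$ be the set of $f\ge0$ on $\R^3$ with $\int(\jb v^2+|\log f|)f<\infty$. The mass is not normalized. We set
\begin{gather*}
H(f)=\int f\log f,\qquad h(a|b)=a\log\frac ab-a+b,\\
H(f|M)=\int h(f|M),\qquad \HH(f|M)=\int_{\TT^3}H(f|M)\rd x .
\end{gather*}

\subsection{The Landau metric}
For a test function $\varphi$, let $\tilde\nabla\varphi=|z|^{1+\gamma/2}\Pi(z)(\nabla\varphi-\nabla_*\varphi_*)$, with the value $0$ at $z=0$. Thus $|\tilde\nabla\varphi|^2=|z|^\gamma|z\times(\nabla\varphi-\nabla_*\varphi_*)|^2$. As in \cite{CDDW},
\begin{equation}\label{dL}
d_L^2(f_0,f_1)=\inf\ \frac12\int_0^1\!\!\iint|V_t|^2\rd f_t\rd f_{t*}\rd t\in[0,\infty].
\end{equation}
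The infimum runs over narrowly continuous curves of finite nonnegative measures from $f_0$ to $f_1$ with bounded second moments, and over Borel fields $V$, such that
\begin{equation}\label{CE}
\int_0^1\!\!\int\partial_t\varphi\rd f_t\rd t+\frac12\int_0^1\!\!\iint\tilde\nabla\varphi\cdot V_t\rd f_t\rd f_{t*}\rd t=0\qquad\text{for all }\varphi\in C_c^\infty((0,1)\times\R^3).
\end{equation}
Concatenation of curves gives the triangle inequality. The distance is unchanged if both arguments are multiplied by the same positive constant.

We will use the following way of producing competitors. Suppose that $\partial_tf+\nabla\cdot(f\int Uf_*\rd v_*)=0$, where $U(t,v,v_*)$ is antisymmetric in $(v,v_*)$ and orthogonal to $z$. Taking $V=|z|^{-1-\gamma/2}U$ and rescaling time, we get
\begin{equation}\label{pair}
d_L^2(f_0,f_t)\le t^2\sup_{s}\iint|z|^{-2-\gamma}|U(s,v,v_*)|^2f_sf_{s*},
\end{equation}
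where $s$ ranges between $0$ and $t$. The next fact is proved in the appendix; compare \cite{CDDW} and \cite[Proposition 2]{HW}.

\begin{lemma}\label{lem:cons}
If $d_L(f_0,f_1)<\infty$, then $f_0$ and $f_1$ have the same mass, momentum and energy.
\end{lemma}

\subsection{Inexact JKO steps}
Put $\tau=\dt/\varepsilon$. For $g\in\X$ the JKO objective is
\[
J_g(f)=H(f)+\frac1{2\tau}\,d_L^2(g,f).
\]
Up to an additive constant, $2\tau J_g$ is the objective of \cite{HW} for the normalized density, with collision strength $\varepsilon^{-1}\int g$. Its infimum over $\X$ is finite, by Lemma~\ref{lem:cons} and because $J_g(g)=H(g)$.

\begin{definition}
Let $\delta\ge0$. We call $f\in\X$ a \emph{$\delta$-step} from $g$ if $J_g(f)\le\inf_\X J_g+\delta$. Its \emph{speed} is $\omega=d_L(g,f)/\tau$.
\end{definition}

Such steps exist for every $\delta>0$. We will not need uniqueness or regularity of minimizers.

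\begin{proposition}\label{prop:step}
A $\delta$-step $f$ from $g$ has the following properties.
\begin{enumerate}[(1)]
\item Conservation: $\int(1,v,|v|^2)f=\int(1,v,|v|^2)g$.
\item Entropy dissipation: $H(f)+\frac\tau2\omega^2\le H(g)+\delta$.
\item Approximate optimality: for every $f'\in\X$ with $d_L(f,f')<\infty$,
\begin{equation}\label{opt}
H(f)-H(f')\le\delta+\omega\,d_L(f,f')+\frac1{2\tau}d_L^2(f,f').
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
Property (1) is Lemma~\ref{lem:cons}. For (2), compare $f$ with $g$. For (3), compare $f$ with $f'$ and use $d_L(g,f')\le\tau\omega+d_L(f,f')$.
\end{proof}

\subsection{The scheme and the main result}
Divide $\TT^3$ into cubes of side $\dx$, where $1/\dx\in\mathbb N$. Their centers $x_j$ are indexed periodically by $j\in\mathbb Z^3$. Grid functions are identified with piecewise constant functions, and $\av a=\dx^3\sum_ja_j$ is the average over one period. Let $t_n=n\dt$, $\lambda=\dt/\dx$ and
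\[
p_k(v)=\prod_{i=1}^3\big(1-|\lambda v_i-k_i|\big)_+,\qquad k\in\mathbb Z^3.
\]
This is the fraction of the particles with velocity $v$ in cell $j$ that reach cell $j+k$ after time $\dt$.

\begin{problem}[splitting scheme]\label{pb}
Let $g_j^0$ be the average of $f_{\rm in}$ over cell $j$. For $n\ge0$, choose in each cell a $\delta_j^n$-step $f_j^n$ from $g_j^n$, and set
\begin{equation}\label{transport}
g_j^{n+1}(v)=(Sf^n)_j(v):=\sum_{k\in\mathbb Z^3}p_k(v)f^n_{j-k}(v).
\end{equation}
We write $\delta^n=\av{\delta_j^n}$.
\end{problem}

Formula \eqref{transport} is exact free streaming followed by cell averaging. From the one-dimensional hat functions we obtain $\sum_kp_k=1$ and
\begin{equation}\label{pk}
\begin{gathered}
\sum_kp_k\,k\dx=v\dt,\qquad \sum_kp_k|k|\dx\le2|v|\dt,\qquad \sum_kp_k|k|^2\dx^2\le|v|^2\dt^2+2|v|\dt\dx,\\
\sum_k|p_k(v)-p_k(v')|\le4\lambda|v-v'|.
\end{gathered}
\end{equation}

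\begin{theorem}\label{thm:main}
Let $\gamma\in[-3,0]$. Let $(\bar\rho,\bar u,\bar\theta)$ be a Lipschitz solution of \eqref{euler} on $[0,T]\times\TT^3$ with $\bar\rho,\bar\theta>0$, and put $\bar M=M_{\bar\rho,\bar u,\bar\theta}$. There is a constant $C$, depending only on $T$, the $W^{1,\infty}$ norm of this solution and the minima of $\bar\rho$ and $\bar\theta$, with the following property.

Let $\varepsilon,\dt,\dx\in(0,1]$, and let $f_{\rm in}\ge0$ satisfy $\HH_0:=\HH(f_{\rm in}|\bar M(0))<\infty$. Then every solution of Problem~\ref{pb} satisfies, for $t_n\le T$,
\begin{equation}\label{main}
\HH(f^n|\bar M(t_n))\le\mathcal B_n:=C\exp\Big(C\sqrt{\log\tfrac1{\dt\dx}}\Big)\Big(\HH_0+\varepsilon+\dt+\dx+\sum_{m=0}^n\delta^m\Big).
\end{equation}
Moreover $\|\jb v^2(f^n-\bar M(t_n))\|_{L^1(\TT^3\times\R^3)}\le C(\sqrt{\mathcal B_n}+\mathcal B_n)$. In particular, a bound of this form holds for the $L^1$ errors in density, momentum and energy.
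\end{theorem}

For example, let $\dt=\dx$, $\HH_0\le\dx$ and $\delta^n\le\dt^2$. Then the $L^1$ error is at most $\dx^{1/2-o(1)}$, uniformly for $0<\varepsilon\le\dx$. The next statement shows that the power of $\dx$ in \eqref{main} cannot be raised.

\begin{proposition}\label{prop:sharp}
There is $c>0$ such that, for every sufficiently small $\dx$, some stationary solution of \eqref{euler} with $\bar\rho=\bar\theta=1$, $|\bar u|\le1$ and $|\nabla\bar u|\le2\pi$ has the following property. Let $f_{\rm in}=\bar M$, $\varepsilon>0$ and $\dt\le\dx$. Then every solution of Problem~\ref{pb} with $H(f_j^n)\le H(g_j^n)$ for all $j,n$ satisfies
\[
\max_{t_n\le1}\HH(f^n|\bar M)\ge c\,\dx .
\]
\end{proposition}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses the collision step only through the three properties in Proposition~\ref{prop:step}, with any number $\omega\ge0$. Suppose, for instance, that a trained flow map produces an admissible curve with action $(\tau\omega)^2$. It then suffices that its loss $H(f)+\tau\omega^2/2$ is at most $H(g)+\delta$, and that the loss cannot be lowered by more than $\delta$ by prolonging and reparametrizing the curve. This is a weaker requirement than being within $\delta$ of the global infimum.
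\end{remark}

\section{Concentration of approximate minimizers}\label{sec:peaks}
This section concerns a single cell. Here $C,c,N$ are positive absolute constants that may change from line to line. For $f\in\X$ with mass $\rho_f>0$ and mean velocity $u_f$, we measure the velocity spread by
\[
\sigma(f)=\int|v-u_f|\,f .
\]
For $f=0$ we set $u_f=0$ and $\sigma(f)=0$.

\subsection{Admissible motions}
For $R\ge2$, we call a density $f$ \emph{$R$-nondegenerate} if $\int f\le R$ and there are Borel sets $B^1,B^2,B^3\subset\{|v|\le R\}$ such that
\[
\int_{B^i}f\ge\frac1R,\qquad |(v_2-v_1)\times(v_3-v_1)|\ge\frac1R\quad\text{for all }v_i\in B^i .
\]
The next lemma quantifies the description of the null space in \cite[Section 2.2]{HW}. It is a variant of the entropy dissipation estimate of Desvillettes \cite{Desvillettes}, for arbitrary vector fields and with a polynomial constant. The proof is in the appendix.

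\begin{lemma}\label{lem:rigid}
If $f$ is $R$-nondegenerate and $s:\R^3\to\R^3$ is bounded and Borel, there are $b\in\R^3$ and $\beta\in\R$ with
\[
\int|s-b-\beta v|^2\jb v^{-3}f\le R^N\iint|z|^\gamma|z\times(s-s_*)|^2ff_* .
\]
\end{lemma}

By duality, a nondegenerate density can perform any conservative motion at a controlled cost.

\begin{lemma}\label{lem:motion}
Let $\pi$ be a finite measure and let $f_t=(X_t)_\#\pi$, $t\in[0,1]$, where $X_t$ is $C^1$ in $t$. Suppose that the $f_t$ are $R$-nondegenerate densities with bounded second moments, and that $\int\dot X_t\rd\pi=0$ and $\int X_t\cdot\dot X_t\rd\pi=0$ for all $t$. Then
\[
d_L^2(f_0,f_1)\le R^N\int_0^1\!\!\int\jb{X_t}^3|\dot X_t|^2\rd\pi\rd t .
\]
\end{lemma}
\begin{proof}
Let $I$ be the integral on the right, which we may assume finite. For a test function $\varphi$,
\[
-\int_0^1\!\!\int\partial_t\varphi\,f_t\rd v\rd t=\int_0^1\!\!\int\nabla\varphi(t,X_t)\cdot\dot X_t\rd\pi\rd t .
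\]
At each time, the inner integral on the right is unchanged if $b+\beta X_t$ is subtracted from $\nabla\varphi$. By Lemma~\ref{lem:rigid} and the Cauchy--Schwarz inequality, this linear functional of $\varphi$ is bounded by $R^NI^{1/2}\|\tilde\nabla\varphi\|$, where the norm is that of $L^2(f_tf_{t*}\rd v\rd v_*\rd t)$. The Riesz theorem gives a field $V$ that satisfies \eqref{CE} and has action at most $R^NI$.
\end{proof}

We also need the entropy cost of moving part of a density. Let $f,\nu,\nu'\in\X$, with $\nu\le f$ and $\int\nu=\int\nu'=m$. Then
\begin{equation}\label{exchange}
H(f-\nu+\nu')\le H(f)-H(\nu)+H(\nu')+m\log\frac{e\rho_f}m .
\end{equation}
Indeed, $H(f-\nu)\le H(f)-H(\nu)$ by superadditivity of $a\log a$. The log-sum inequality gives
\[
H(f-\nu+\nu')\le H(f-\nu)+H(\nu')+(\rho_f-m)\log\frac{\rho_f}{\rho_f-m}+m\log\frac{\rho_f}m,
\]
and the third term is at most $m$. If $\rho_f\le\Theta$, the last term of \eqref{exchange} satisfies
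\begin{equation}\label{mixing}
m\log\frac{e\rho_f}m\le\min\Big\{2\sqrt{m\rho_f},\ 2m\log\Theta+\frac1\Theta\Big\}.
\end{equation}

\subsection{Flattening of peaks}
\begin{proposition}\label{prop:peak}
There is an absolute constant $N_0\ge1$ with the following property. Let $f$ be a $\delta$-step with speed $\omega$, and let $\Theta\ge2$ satisfy
\[
\max\Big\{\int\jb v^2f,\ \omega,\ \frac1\tau,\ \frac1{\sigma(f)}\Big\}\le\Theta .
\]
Then
\[
\int f\,(\log f-N_0\log\Theta)_+\le4\delta+\frac C\Theta .
\]
\end{proposition}
\begin{proof}
Call a positive quantity \emph{controlled} if it lies between $\Theta^{-N}$ and $\Theta^N$. The density $f$ may be concentrated near a line, so we first make it nondegenerate and then flatten its peaks.

\emph{Step 1: two separated pieces.} Since $\sigma(f)^2\le\rho_f\Theta$, we have $\rho_f\ge\Theta^{-3}$. By Jensen's inequality, $\iint|z|ff_*\ge\rho_f\sigma(f)\ge\Theta^{-4}$. Let $R=10\Theta^6$. Pairs with $\max(|v|,|v_*|)\ge R$ contribute at most $4\Theta^2/R$ to this integral, and pairs with $|z|<1/R$ contribute at most $\Theta^2/R$. Hence
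\[
(f\otimes f)\{|v|,|v_*|<R,\ |z|\ge1/R\}\ge\frac1{4R\Theta^4}.
\]
Put $\vartheta=(16\Theta^2R^{3/2})^{-1}$ and $w=c_0\vartheta R^{-3}$, with $c_0$ a small absolute constant. Cover $\{|v|<R\}$ by $C(R/w)^3$ balls of radius $w$ with centers in that set. By the pigeonhole principle, two of these balls, $B^1$ and $B^2$, carry controlled mass and have centers $v_1,v_2$ with $|v_1-v_2|\ge1/(2R)$.

\emph{Step 2: a rotation.} Let $\nu=\Theta^{-4}f\mathbf 1_{B^1\cup B^2}$, and let $m$ be its mass. Choose a unit vector $\mathbf e\perp v_2-v_1$. Let $\nu_t$ be obtained by rotating $\nu$ through the angle $t\vartheta$ about the axis with direction $\mathbf e$ through its barycenter. The curve $f_t=f-\nu+\nu_t$ is driven by
\[
U=\frac\vartheta m\,(\mathbf e\times z)\,\frac{\nu_t\nu_{t*}}{f_tf_{t*}},
\]
with $U=0$ where $f_tf_{t*}=0$. Let $f'$ be its endpoint at $t=1$. We have $\nu_t\le f_t$, and the support of $\nu_t$ has diameter at most $4R$. Thus \eqref{pair}, \eqref{exchange} and \eqref{mixing} give
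\begin{equation}\label{rot}
d_L(f,f')\le\vartheta(4R)^{3/2}=\frac1{2\Theta^2},\qquad H(f')\le H(f)+\frac2\Theta,\qquad f'\ge\frac f2 .
\end{equation}

The rotated vector $v_2-v_1$ has a component of size at least $\vartheta/(4R)$ orthogonal to the line through $v_1$ and $v_2$. One of the two rotated centers, say $v_3$, is therefore at distance at least $\vartheta/(8R)$ from this line. Then $|(v_2-v_1)\times(v_3-v_1)|\ge\vartheta/(16R^2)$. Moving each $v_i$ by at most $w$ changes this product by at most $CwR$, which is less than $\vartheta/(32R^2)$ if $c_0$ is small. Let $B^3$ be the ball of radius $w$ about $v_3$. The density $f'$ gives controlled mass to each of $B^1,B^2,B^3$. Consequently, every density of mass $\rho_f$ that dominates $f'/4$ is $\Theta^N$-nondegenerate.

\emph{Step 3: flattening.} Let $\kappa\in(0,1)$ and $\Lambda>0$ be parameters to be chosen, and put
\[
\nu^s=\tfrac12f'\mathbf 1_{\{f'>\Lambda\jb v^6\}},\qquad \nu^c=\Theta^{-4}f'\mathbf 1_{B^1\cup B^2}.
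\]
We spread $\nu^s$ and take the required energy from $\nu^c$. Let $v_c$ be the barycenter of $\nu^c$, and set
\[
e_s=\frac35\int\jb v^{-4}\nu^s\le\Theta,\qquad e_c=\int|v-v_c|^2\nu^c .
\]
The quantity $e_c$ is controlled, by Step 1. With $\xi$ uniformly distributed in the unit ball, move the particles of $\nu^s$ and of $\nu^c$, respectively, by
\[
X_t=v+t\kappa\jb v^{-2}\xi,\qquad X_t=v_c+\sqrt{1-t^2\kappa^2e_s/e_c}\;(v-v_c).
\]
The remainder $f'-\nu^s-\nu^c\ge f'/4$ stays at rest. Total momentum and energy are constant. If $\kappa^2\Theta/e_c\le1/2$, then $\jb{X_t}^3|\dot X_t|^2\le\kappa^2\Theta^N$ on both moving parts. By Lemma~\ref{lem:motion}, we can therefore fix a controlled $\kappa$, independent of $\Lambda$, such that the endpoint $f''$ satisfies $d_L(f',f'')\le1/(2\Theta^2)$.

The contraction raises $H(\nu^c)$ by at most $2\int\nu^c\le2\Theta^{-3}$. The final density $\nu_1^s$ of the spread part is at most $C\kappa^{-3}\Theta\jb v^6$. Since its particles move by less than $1$,
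\[
H(\nu_1^s)\le\int\nu^s\log\big(C'\kappa^{-3}\Theta\jb v^6\big)
\]
with an absolute constant $C'$. Choose $\Lambda=2C'\kappa^{-3}\Theta^3$. Apply \eqref{exchange} to $\nu^c$ with the first bound in \eqref{mixing}, and then to $\nu^s$ with the second. This yields
\[
H(f'')\le H(f')+\frac C\Theta-\frac12\int f'\log_+\frac{f'}{\Lambda\jb v^6}.
\]

Since $d_L(f,f'')\le\Theta^{-2}$, inequality \eqref{opt} gives $H(f)-H(f'')\le\delta+2/\Theta$. Together with \eqref{rot}, we obtain
\[
\int f\log_+\frac f{2\Lambda\jb v^6}\le4\delta+\frac C\Theta .
\]
Finally, $\int f\log_+(\jb v/\Theta)\le\Theta^{-2}\int\jb v^2f\le1/\Theta$. We may thus replace $2\Lambda\jb v^6$ by the controlled constant $2\Lambda\Theta^6$.
\end{proof}

\subsection{Splitting of a cell}
The transport step divides $f$ into the pieces $p_kf$. For a level $L$, define
\begin{equation}\label{Psi}
\phi=f(\log f-L),\qquad \Psi(f)=\Big(\int\phi\Big)_+,\qquad a_k=\int p_k\phi .
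\end{equation}
We show that this division creates almost no excess entropy.

\begin{proposition}\label{prop:split}
Let $f$ be a $\delta$-step with speed $\omega$. Suppose that $Y\ge2$ and
\begin{equation}\label{Y}
\max\Big\{\int\jb v^2f,\ \omega,\ \frac1\tau,\ \lambda\Big\}\le Y,\qquad 6N_0\log Y\le L\le Y .
\end{equation}
Call $f$ \emph{warm} if $\sigma(f)\ge Y^{-6}$, and \emph{cold} otherwise.
\begin{enumerate}[(1)]
\item If $f$ is warm, then $\int\phi_+\le4\delta+C/Y$.
\item In both cases, $\sum_k(a_k)_+\le\Psi(f)+4\delta+C/Y$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (1) is Proposition~\ref{prop:peak} with $\Theta=Y^6$. It implies (2) for warm $f$, because $\sum_k(a_k)_+\le\int\phi_+$.

Let $f$ be cold, and write $\sigma=\sigma(f)$ and $y=v-u_f$. Since $f\log_-f\le Cf^{9/10}$, H\"older's inequality gives
\begin{equation}\label{logminus}
\int|y|f\log_-f\le C\Big(\int|y|(1+|y|)^{1/2}f\Big)^{9/10}\Big(\int|y|(1+|y|)^{-9/2}\Big)^{1/10}\le C(\sigma Y)^{9/20}.
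\end{equation}
Here we used $\sigma\le Y$ and $\int|y|^{3/2}f\le(\sigma Y)^{1/2}$.

Suppose first that $e^{-6L}\le\sigma<Y^{-6}$. Put $L'=6N_0L$ and $\phi^\flat=f(\min(\log f,L')-L)\le\phi$. Proposition~\ref{prop:peak} with $\Theta=e^{6L}$ gives $\int(\phi-\phi^\flat)\le4\delta+C/Y$. Comparing $p_k(v)$ with $p_k(u_f)$ by means of \eqref{pk}, we find
\[
\sum_k\Big(\int p_k\phi^\flat\Big)_+\le\Big(\int\phi^\flat\Big)_++4\lambda\int|y||\phi^\flat|\le\Psi(f)+4Y\big(L'\sigma+C(\sigma Y)^{9/20}\big)\le\Psi(f)+\frac CY .
\]
Adding the two bounds proves (2).

Suppose now that $\sigma<e^{-6L}$. On $\{|y|\le e^{-L}\}$ we use $\phi_-\le e^L$. Outside this ball we use $\phi_-\le e^L|y|f(L+\log_-f)$. Since $Y\le e^L$, estimate \eqref{logminus} gives
\[
\int\phi_-\le Ce^{-2L}+e^L\big(L\sigma+C(\sigma Y)^{9/20}\big)\le Ce^{-L}\le\frac CY .
\]
Hence $\sum_k(a_k)_+\le\int\phi_+=\int\phi+\int\phi_-\le\Psi(f)+C/Y$.
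\end{proof}

\section{Convergence analysis}\label{sec:conv}
In this section all Maxwellians have parameters in a fixed compact set $\mathcal K\subset(0,\infty)\times\R^3\times(0,\infty)$ that contains $(1,0,1)$. The constants $C,c$ may depend on $\mathcal K$ and on the quantities listed in Theorem~\ref{thm:main}. Given $f\in\X$ and $M=M_{\rho,u,\theta}$, we abbreviate $\hh=H(f|M)$.

\subsection{Relative entropy estimates}
Let $\eta(a)=a\log a-a$. For every real $\zeta$,
\begin{equation}\label{young}
\zeta f\le h(f|M)+M(e^\zeta-1),\qquad \eta(f)-\eta(M)=h(f|M)+(f-M)\log M .
\end{equation}
Take $\zeta=t\jb v^2\operatorname{sign}(f-M)$ and optimize over $t\in(0,c]$. Using also the identity in \eqref{young}, we get
\begin{equation}\label{ckp}
\int\jb v^2|f-M|+\int|\eta(f)-\eta(M)|\le C(\sqrt\hh+\hh).
\end{equation}
The choice $\zeta=c\jb v^2\mathbf 1_{\{|v|>K\}}$ gives the first of the two bounds
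\begin{equation}\label{tail}
\int_{|v|>K}\jb v^2f\le C\hh+Ce^{-cK^2},\qquad f\log_-f\le K|v|f+Ce^{-K|v|/2}\qquad(K\ge1).
\end{equation}
The second follows by distinguishing the cases $f\ge e^{-K|v|}$ and $f<e^{-K|v|}$.

Next, set
\[
\psi=-\theta\log M=\tfrac12|v|^2-u\cdot v+\tfrac12|u|^2-\theta\log\big(\rho(2\pi\theta)^{-3/2}\big).
\]
Since $\theta h(f|M)=\theta\eta(f)+\psi f+\theta M$, any two Maxwellians $M,M'$ satisfy
\begin{equation}\label{identity}
\theta'h(f|M')=\theta h(f|M)+\theta'h(M|M')+(\theta'-\theta)\big(\eta(f)-\eta(M)\big)+(\psi'-\psi)(f-M).
\end{equation}
The purpose of the weight $\theta$ is that $\psi'-\psi$ is affine in $v$. If the parameters of $M$ and $M'$ differ by at most $\varkappa$, then
\begin{equation}\label{change}
h(M|M')\le C\varkappa^2e^{-c|v|^2},\qquad H(f|M')\le C\big(H(f|M)+\varkappa^2\big).
\end{equation}
The first bound follows from $h(a|b)\le\frac12\max(a,b)\log^2(a/b)$. The second follows from \eqref{identity} and \eqref{ckp}.

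\subsection{Stress and heat flux}
Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Put $y=v-u$ and $\chi=\chi_0(|y|/K)$. For $K\ge K_0$, with $K_0$ large depending on $\mathcal K$, the function $\chi$ equals $1$ on $\{|v|\le K\}$ and vanishes outside $\{|v|\le4K\}$. We write $B^\circ$ for the traceless part of a matrix $B$.

The next lemma tests optimality against flow maps of the type used in \cite{HW}. Its algebra is the classical closure of moments for Maxwell molecules, cf.\ \cite{Villani}, which here serves for every $\gamma\in[-3,0]$.

\begin{lemma}\label{lem:flux}
Let $f$ be a $\delta$-step with speed $\omega$, and let $K\ge K_0$. Then
\[
\Big|\int\chi\,(y\otimes y)^\circ f\Big|+\Big|\int\chi\,y(|y|^2-5\theta)f\Big|\le C\Big(K\hh+e^{-cK^2}+K^5\omega+K^5\sqrt{\delta(1+1/\tau)}\Big).
\]
\end{lemma}
\begin{proof}
By \eqref{ckp}, the left side is at most $CK(1+\hh)$. We may therefore assume that $\hh$ is smaller than a fixed small constant. Set
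\[
m_0=\int\chi f,\qquad m_1=\int\chi yf,\qquad m_2=\int\chi\,y\otimes y\,f,\qquad m_3=\int\chi\,y|y|^2f .
\]
Then \eqref{ckp} gives $\rho_f\le C$, $m_0\ge c$ and
\begin{equation}\label{moments}
|m_1|+|m_2-\theta m_0I|\le C\big(\sqrt\hh+e^{-cK^2}\big).
\end{equation}

Use the coordinates $z$ and $\bar y=(y+y_*)/2$, so that $\nabla-\nabla_*=2\nabla_z$. Let $P$ be a component of $(z\otimes z)^\circ$ or of $(z\otimes z)^\circ\bar y$. It is a harmonic quadratic form in $z$, so $\nabla_z\cdot(|z|^2\Pi(z)\nabla_zP)=-6P$. Define
\[
U(v,v_*)=\chi\chi_*\,|z|^2\Pi(z)\nabla_zP .
\]
This field is smooth, compactly supported, antisymmetric and orthogonal to $z$. It satisfies $\|U\|_{C^2}\le CK^4$ and $|U|\le CK|z|^3$.

The equation $\partial_t\T_t(v)=\int U(\T_t(v),\T_t(v_*))f_*\rd v_*$, with $\T_0={\rm id}$, defines diffeomorphisms for all $t\in\R$. Let $f_t=(\T_t)_\#f$. By \eqref{pair}, $d_L(f,f_t)\le CK^5|t|$. By the change of variables formula,
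\[
\frac{\mathrm d}{\mathrm dt}H(f_t)=-\iint(\nabla_v\cdot U)(\T_t(v),\T_t(v_*))ff_*,\qquad \Big|\frac{\mathrm d^2}{\mathrm dt^2}H(f_t)\Big|\le CK^8 .
\]
Let $G=\iint(\nabla_v\cdot U)ff_*$. Inequality \eqref{opt} gives $tG\le\delta+CK^5\omega|t|+CK^{10}(1+1/\tau)t^2$ for all real $t$. Therefore
\[
|G|\le CK^5\big(\omega+\sqrt{\delta(1+1/\tau)}\big).
\]

By antisymmetry, $G=\iint(\nabla_z\cdot U)ff_*$. The terms in which the derivative falls on $\chi\chi_*$ are bounded by $CK^3\int_{|v|>K}f$. By \eqref{tail},
\[
\Big|G+6\iint P\,\chi\chi_*ff_*\Big|\le CK\hh+Ce^{-cK^2}.
\]
Finally, expansion gives
\begin{align*}
\iint(z\otimes z)^\circ\chi\chi_*ff_*&=2m_0m_2^\circ-2(m_1\otimes m_1)^\circ,\\
\iint(z\otimes z)^\circ\bar y\,\chi\chi_*ff_*&=\tfrac23\big(m_0m_3-2m_1\operatorname{tr}m_2+m_2m_1\big).
\end{align*}
By \eqref{moments}, these equal $2m_0m_2^\circ$ and $\frac23m_0(m_3-5\theta m_1)$, up to errors of size $C(\hh+e^{-cK^2})$. Dividing by $m_0$ proves the lemma.
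\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{Step 1: the reference state.} Write \eqref{euler} as $\partial_t\bar W+\nabla\cdot\mathsf F(\bar W)=0$ in the conserved variables. Let $r=(\dt+\dx)^{1/2}$, and let $W$ be the mollification of $\bar W$ in $x$ at scale $r$. The states with positive density and temperature form an open convex set in these variables. Hence the primitive variables $(\rho,u,\theta)$ of $W$, like those of $\bar W$, stay in a fixed compact set $\mathcal K$. We have
\[
|W-\bar W|\le Cr,\qquad |\nabla_{t,x}W|\le C,\qquad |\nabla^2_{t,x}W|\le C/r,\qquad |\partial_tW+\nabla\cdot\mathsf F(W)|\le Cr .
\]
For $\partial_t^2W$, use the equation and put the space derivative on the mollifier. For the last bound, note that the residual at $x$ is an average of $(\mathsf F'(W(x))-\mathsf F'(\bar W(x')))\nabla\bar W(x')$ over $|x'-x|\le r$.

Let $M=M_{\rho,u,\theta}$ and $\mathsf D=\partial_t+v\cdot\nabla_x$. Then
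\[
\mathsf D\log M=\frac{\mathsf D\rho}\rho+\frac{y\cdot\mathsf Du}\theta+\Big(\frac{|y|^2}{2\theta}-\frac32\Big)\frac{\mathsf D\theta}\theta .
\]
Since \eqref{euler} holds up to $O(r)$, this becomes
\begin{equation}\label{DlogM}
\theta\,\mathsf D\log M=(y\otimes y)^\circ:\nabla u+\frac{|y|^2-5\theta}{2\theta}\,y\cdot\nabla\theta+O(r\jb v^2).
\end{equation}
We write $M_j^m$, $\theta_j^m$, $\psi_j^m$ for the values at $(t_m,x_j)$.

\medskip
\emph{Step 2: a priori bounds and choice of the level.} Fix $n$ with $t_n\le T$, and let $\mu=M_{1,0,1}$. By convexity, the transport step does not increase $\HH(\cdot|\mu)$. Proposition~\ref{prop:step} and \eqref{change} then give, for $m\le n$,
\[
\HH(f^m|\mu)+\frac\tau2\av{(\omega_j^m)^2}\le C\Big(1+\HH_0+\sum_{l\le n}\delta^l\Big).
\]
If $\HH_0+\sum_{l\le n}\delta^l>1$, this and \eqref{change} already prove \eqref{main}. Otherwise, since $\tau\ge\dt$, every cell satisfies
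\[
\int\jb v^2f_j^m\le C\dx^{-3},\qquad (\omega_j^m)^2\le C\dx^{-3}\dt^{-1}.
\]
Set
\[
Y=C_0(\dt\dx)^{-3},\qquad L=C_1\log Y,\qquad K=\sqrt L .
\]
First choose $C_1\ge6N_0$ so large that all terms $e^{-cK^2}$ below are at most $1/Y$; the constants $c$ in these terms depend only on $\mathcal K$. Then choose $C_0$ so large that \eqref{Y} holds for every $f_j^m$ with $m\le n$, that $K\ge K_0$, and that $e^{L-1}\ge\sup M$. One more lower bound on $C_0$ is imposed in Step 5. Note that $1/Y\le\dt\dx$.

\medskip
\emph{Step 3: the Lyapunov functional and the collision step.} Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme temperatures in $\mathcal K$. For a grid function $f$, define
\[
E^m(f)=\av{\theta_j^mH(f_j|M_j^m)+(\theta_{\max}-\theta_j^m)\Psi(f_j)}.
\]
Since $M\le e^{L-1}$, we have $f(\log f-L)_+\le h(f|M)$, and so $\Psi(f)\le H(f|M)$. Hence
\begin{equation}\label{equiv}
\theta_{\min}\av{H(f_j|M_j^m)}\le E^m(f)\le\theta_{\max}\av{H(f_j|M_j^m)}.
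\end{equation}
By conservation, a collision step changes both $H(\cdot|M_j^m)$ and $\int\phi$ by $H(f_j^m)-H(g_j^m)$. Proposition~\ref{prop:step} therefore gives
\begin{equation}\label{collision}
E^m(f^m)+\frac{\theta_{\min}\tau}2\av{(\omega_j^m)^2}\le E^m(g^m)+\theta_{\max}\delta^m .
\end{equation}

\medskip
\emph{Step 4: the transport step.} Let $m<n$. Convexity of $a\log a$ and \eqref{transport} give
\[
H(g_j^{m+1}|M_j^{m+1})\le\sum_k\int p_k\,h(f_{j-k}^m|M_j^{m+1}),\qquad \Psi(g_j^{m+1})\le\sum_k\Big(\int p_kf^m_{j-k}(\log f^m_{j-k}-L)\Big)_+ .
\]
We group the terms by their source cell. For a fixed source cell $j$, drop the indices $(m,j)$ from $f,M,\theta,\psi,\delta,\omega$, and write $M_k,\theta_k,\psi_k$ for the values at $(t_{m+1},x_{j+k})$. Put
\[
[\theta](v)=\sum_kp_k(\theta_k-\theta),\qquad [\psi](v)=\sum_kp_k(\psi_k-\psi).
\]
With the notation \eqref{Psi}, identity \eqref{identity} yields $E^{m+1}(g^{m+1})\le E^m(f^m)+\av{R_0+R_1+R_2}$, where
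\begin{align*}
R_0&=\sum_k\theta_k\int p_k\,h(M|M_k),\\
R_1&=(\theta_{\max}-\theta)\Big(\sum_k(a_k)_+-\Psi(f)\Big),\\
R_2&=\int\Big([\theta]\big(\eta(f)-\eta(M)\big)+[\psi](f-M)\Big)-\sum_k(\theta_k-\theta)(a_k)_+ .
\end{align*}
By \eqref{change} and \eqref{pk}, $R_0\le C\dt\,r^2$. By Proposition~\ref{prop:split}, $R_1\le C(\delta+1/Y)$.

To estimate $R_2$, we record what \eqref{pk} and Taylor's formula give:
\begin{gather}
\sum_kp_k|\theta_k-\theta|\le C\min(1,\dt\jb v),\qquad |[\psi]|\le C\dt\jb v^2,\label{incr1}\\
\big|[\theta]-\dt\,\mathsf D\theta\big|+\jb v^{-1}\big|[\psi]-\dt\,\mathsf D\psi\big|\le C\dt\jb v\min(1,r\jb v).\label{incr2}
\end{gather}
The derivatives are evaluated at $(t_m,x_j)$. In \eqref{incr2} we used $r^{-1}\sum_kp_k(\dt+|k|\dx)^2\le C\dt\,r\jb v^2$.

\medskip
\emph{Step 5: cold cells.} Let $f$ be cold, and let $B$ be the ball of radius $1/Y$ about $u_f$. Then $\int_{B^c}f\le Y^{-5}$ and $\int_BM\le CY^{-3}$. If $C_0$ is large, it follows that $\|f-M\|_{L^1}\ge c$, and so $\hh\ge c$ by \eqref{ckp}. Inequality \eqref{young} with $\zeta=(\log Y)\mathbf 1_B$ gives $\rho_f\log Y\le\hh+C$. Therefore
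\begin{equation}\label{cold}
1+L\rho_f+\int\jb v^2f\le C\hh .
\end{equation}
Now $\eta(f)=\phi+(L-1)f$ and $\int[\theta]\phi=\sum_k(\theta_k-\theta)a_k$. The positive parts of the $a_k$ thus cancel in $R_2$:
\[
R_2=-\sum_k(\theta_k-\theta)(a_k)_-+\int\Big([\theta]\big((L-1)f-\eta(M)\big)+[\psi](f-M)\Big).
\]
We have $(a_k)_-\le\int p_kf(L+\log_-f)$ and $L\jb v\le K(L+\jb v^2)$. Using \eqref{incr1}, the second bound in \eqref{tail}, and \eqref{cold}, we conclude that
\[
R_2\le C\dt\Big(1+\int\jb v\big(L+\log_-f+\jb v\big)f\Big)\le C\dt\,K\hh .
\]

\medskip
\emph{Step 6: warm cells.} Let $f$ be warm. By Proposition~\ref{prop:split}, the last sum in $R_2$ is bounded by $C\int\phi_+\le C(\delta+1/Y)$. We split the integral in $R_2$ by writing $1=\chi+(1-\chi)$.

On the support of $1-\chi$ we have $|v|\ge K$, hence $L\le K|v|$. We use $|\eta(f)|\le\phi_++(L+1+\log_-f)f$. By \eqref{incr1}, we may bound $[\theta]$ by $C$ against $\phi_+$ and by $C\dt\jb v$ against the other terms. By \eqref{tail}, this part of the integral is at most
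\[
C\int\phi_++C\dt\Big(K\int_{|v|>K}\jb v^2f+e^{-cK^2}\Big)\le C\dt\,K\hh+C\Big(\delta+\frac1Y\Big).
\]

In the part containing $\chi$, replace $[\theta]$ and $[\psi]$ by $\dt\,\mathsf D\theta$ and $\dt\,\mathsf D\psi$. By \eqref{incr2} and \eqref{ckp}, the error is at most
\[
C\dt\,K\min(1,rK)(\sqrt\hh+\hh)\le C\dt\,(K\hh+K^3r^2).
\]
Since $\mathsf D\psi=-\mathsf D\theta\log M-\theta\,\mathsf D\log M$, the identity in \eqref{young} turns the remaining integral into
\[
\dt\int\chi\,\mathsf D\theta\;h(f|M)-\dt\int\chi\,(f-M)\,\theta\,\mathsf D\log M .
\]
The first term is at most $C\dt K\hh$. In the second we insert \eqref{DlogM}. Its remainder contributes at most $C\dt\,r(\sqrt\hh+\hh)\le C\dt(\hh+r^2)$. Its two polynomial terms integrate to zero against $\chi M$ by symmetry, and Lemma~\ref{lem:flux} bounds their integrals against $\chi f$. Since $\dt/\tau=\varepsilon$, Young's inequality gives
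\[
C\dt\,K^5\Big(\omega+\sqrt{\delta(1+1/\tau)}\Big)\le\frac{\theta_{\min}\tau}2\,\omega^2+\delta+CK^{10}\dt\,(\varepsilon+\dt).
\]

\medskip
\emph{Step 7: conclusion.} Steps 4--6 and \eqref{equiv} show that
\[
E^{m+1}(g^{m+1})\le(1+CK\dt)E^m(f^m)+\frac{\theta_{\min}\tau}2\av{(\omega_j^m)^2}+C\delta^m+CK^{10}\dt\,(\varepsilon+r^2).
\]
The term containing the speeds is absorbed by \eqref{collision}. Thus
\[
E^{m+1}(g^{m+1})\le(1+CK\dt)\big(E^m(g^m)+C\delta^m\big)+CK^{10}\dt\,(\varepsilon+r^2).
\]
On cell $j$, the parameters of $\bar M(t_m,x)$ and $M_j^m$ differ by at most $Cr$. By \eqref{equiv}, convexity and \eqref{change}, $E^0(g^0)\le C(\HH_0+r^2)$. We iterate the last inequality and apply \eqref{collision} once more. Using \eqref{equiv} and \eqref{change} to return to $\bar M$, we obtain
\[
\HH(f^n|\bar M(t_n))\le Ce^{CK}\Big(\HH_0+\varepsilon+r^2+\sum_{m\le n}\delta^m\Big).
\]
Since $K\le C+C\sqrt{\log(1/(\dt\dx))}$, this is \eqref{main}. The weighted $L^1$ bound follows by integrating \eqref{ckp} in $x$. \qed

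\subsection{Proof of Proposition~\ref{prop:sharp}}
Let $q=\lceil\dx^{-1/2}\rceil$ and $\alpha=1/q$. The shear flow $\bar u=(0,\alpha\sin(2\pi qx_1),0)$, $\bar\rho=\bar\theta=1$, is a stationary solution of \eqref{euler}. Put $E=\max_{t_n\le1}\HH(f^n|\bar M)$. We suppose that $E\le c_1\alpha^2$ and reach a contradiction when $c_1$ and $\dx$ are small. Since $\alpha^2\ge\dx/4$, this proves the proposition.

Let $\mu=M_{1,0,1}$. We have $\HH(f|\mu)=\HH(f|\bar M)+\iint(\bar u\cdot v-|\bar u|^2/2)f\rd v\rd x$. By \eqref{ckp}, for $t_n\le1$,
\begin{equation}\label{upper}
\HH(f^0|\mu)-\HH(f^n|\mu)\le E+C\alpha\sqrt E\le C\sqrt{c_1}\,\alpha^2 .
\end{equation}

We now bound the entropy dissipated by one transport step from below. Let $F=\sqrt{f^n}$. Since $h(a|b)\ge(\sqrt a-\sqrt b)^2$, and since the mean minimizes the mean square deviation,
\[
\HH(f^n|\mu)-\HH(g^{n+1}|\mu)=\dx^3\sum_{j,k}\int p_k\,h(f^n_{j-k}|g_j^{n+1})\ge\|F\|_{L^2_{x,v}}^2-\|SF\|_{L^2_{x,v}}^2 .
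\]
For fixed $v$, the operator $S$ is a discrete Fourier multiplier of modulus at most one. Let $\mathcal V=[\frac14,\frac12]\times[1,2]\times[0,1]$. For $v\in\mathcal V$ and $\lambda\le1$, its symbol $\hat S$ at the frequency $(q,0,0)$ satisfies
\[
1-|\hat S|^2=4\lambda v_1(1-\lambda v_1)\sin^2(\pi q\dx)\ge c\,\dt .
\]
Let $\hat F(v)$ be the discrete Fourier coefficient of $F$ at this frequency. On $\mathcal V$,
\[
\sqrt{\bar M}=\sqrt\mu\,\big(1+\tfrac12\alpha v_2\sin(2\pi qx_1)+O(\alpha^2)\big),
\]
and this function varies by $O(\dx)$ within a cell. Moreover $\|F-\sqrt{\bar M}\|_{L^2}^2\le E$. Hence
\[
\|\hat F\|_{L^2(\mathcal V)}\ge c\alpha-C(\alpha^2+\dx)-\sqrt E\ge c\alpha/2 .
\]
By Parseval's identity, each transport step with $t_n\le1$ dissipates at least $c\,\dt\,\alpha^2$. The collision steps do not increase $\HH(\cdot|\mu)$. For $n=\lfloor1/\dt\rfloor$, the left side of \eqref{upper} is therefore at least $c\alpha^2$. This is a contradiction if $c_1$ is small. \qed

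\section{Conclusion and discussion}\label{sec:end}
We have proved that the Landau JKO step, combined with free streaming and cell averaging, approximates Lipschitz Euler flows with positive density and temperature, including for Coulomb collisions. Up to the factor $\exp(C\sqrt{\log(1/(\dt\dx))})$, optimization errors accumulate linearly, with constants independent of the Knudsen number. The control of large velocities and cold states comes from the variational principle and the mesh, and requires no assumption on the computed solution.

The result has several limitations. The prefactor diverges when the mesh is refined at fixed $\varepsilon$, so we do not obtain the Euler limit for weak solutions of \eqref{landau} itself. We do not know whether this prefactor can be removed. The estimate compares the scheme with the fluid solution, and gives no accuracy when $\varepsilon$ is of order one or after shocks form. Finally, the method of \cite{HW,HW2} also involves particle sampling, random batches and a discretization of the inner time, and plasma simulations involve self-consistent fields. These are not analyzed here, and we do not prove that a given training procedure reaches a prescribed tolerance.

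\appendix
\section{Lemmas for Theorem~\ref{thm:main}}
\begin{proof}[Proof of Lemma~\ref{lem:cons}]
Take an admissible curve with finite action. By \eqref{CE} and the Cauchy--Schwarz inequality, every $\varphi\in C_c^\infty(\R^3)$ satisfies
\[
\Big|\int\varphi\rd(f_1-f_0)\Big|^2\le C\int_0^1\!\!\iint|\tilde\nabla\varphi|^2\rd f_t\rd f_{t*}\rd t,
\]
where $C$ depends on the curve. Apply this to $\varphi_R=\varphi_\infty(v)\chi_0(|v|/R)$, where $\varphi_\infty$ is $1$, $v_i$ or $|v|^2$, and $R\ge1$. In each case $\tilde\nabla\varphi_R\to0$ pointwise as $R\to\infty$.

In the first two cases $\nabla\varphi_R$ is uniformly bounded and uniformly Lipschitz, so $|\tilde\nabla\varphi_R|^2\le C\jb z^2$. In the third case $\nabla\varphi_R=b_R(v)\,v$, with a scalar function $b_R$ that is uniformly bounded and uniformly Lipschitz. Then
\[
|\tilde\nabla\varphi_R|^2=|z|^\gamma\big(b_R(v)-b_R(v_*)\big)^2|v\times v_*|^2\le C\jb v^2\jb{v_*}^2,
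\]
where for $|z|\le1$ we used $|v\times v_*|\le|v||z|$. The second moments are bounded along the curve, so dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $Q$ be the double integral in the statement, and put $\Gamma(v,v')=(v-v')\times(s(v)-s(v'))$. Define
\[
\Xi(v_1,v_2,v_3)=\sum_{i<j}|\Gamma(v_i,v_j)|^2+\sum_i\int|\Gamma(v,v_i)|^2\jb v^{-3}f(v)\rd v .
\]
Since $|v-v'|^\gamma\ge c\jb v^{-3}\jb{v'}^{-3}$, the mean of $\Xi$ over $B^1\times B^2\times B^3$ with respect to $f\otimes f\otimes f$ is at most $R^NQ$. Fix a triple in this set with $\Xi\le R^NQ$.

The function $\Gamma$ is unchanged if $s$ is replaced by $\tilde s=s-b-\beta v$. Choose $b$ and $\beta$ so that $\tilde s(v_1)=0$ and $\tilde s(v_2)\perp v_2-v_1$. Then $|\tilde s(v_2)|=|\Gamma(v_2,v_1)|/|v_2-v_1|$, and $|v_2-v_1|\ge1/(2R^2)$.

For any vectors $a,a',\xi$, decomposing $a'$ along $\xi$ and orthogonally to $\xi$ gives
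\begin{equation}\label{cross}
|a\times a'|\,|\xi|\le|a'|\,|a\times\xi|+|a|\,|a'\times\xi| .
\end{equation}
Also, for every $v$ and $i$,
\begin{equation}\label{three}
(v-v_i)\times\tilde s(v)=\Gamma(v,v_i)+(v-v_i)\times\tilde s(v_i).
\end{equation}
Use \eqref{three} with $v=v_3$ and $i=1,2$, together with \eqref{cross} for $a=v_3-v_1$ and $a'=v_3-v_2$. We obtain $|\tilde s(v_i)|^2\le R^N\Xi$ for $i=1,2,3$.

For general $v$, subtract \eqref{three} for $i=2,3$ from \eqref{three} for $i=1$. This expresses $(v_2-v_1)\times\tilde s(v)$ and $(v_3-v_1)\times\tilde s(v)$ in terms of the right sides. By \eqref{cross},
\[
|\tilde s(v)|^2\le R^N\Big(\sum_i|\Gamma(v,v_i)|^2+\jb v^2\,\Xi\Big).
\]
Integrating against $\jb v^{-3}f$ and using $\int f\le R$ proves the lemma.
\end{proof}

\end{document}
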